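# Black-box estimations for density derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Wang estimate a density derivative by applying an operator to a density estimator, and their proof uses only the risk of the latter. We determine how far such an approach can go for densities on the unit cube of $\mathbb R^d$ in a ball of $B^\sigma_{r,q}$, $\sigma>d/r$. A reduction calls an unknown estimator a polylogarithmic number of times, on fresh i.i.d. observations that are randomly transformed one by one, and never sees the data. We find the best exponent with which a reduction converts $L_u$ accuracy for the density into $L_p$ accuracy for its derivatives of order $m$, whenever $\sigma-m>d(1/r-1/p)_+$. All the problems with $(m+d)p\le r(\sigma+d)$ turn out to be equivalent, up to logarithmic factors, to each other and to estimating a distribution on a finite alphabet. The equivalence holds under every constraint on the estimator that is preserved by reductions. Examples are central differential privacy, and local privacy or limited communication with sequential interaction and public randomness.

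**Keywords** density derivative, wavelet estimators, black-box reduction, optimality, Besov spaces

**MSC(2020)** 62G07, 62C20, 42C40

## 1 Introduction

The derivatives of a density describe its modes and its curvature, and wavelets are a standard tool for estimating them. Let $X_1,\dots,X_n$ be i.i.d. with a density $f$ in

$$\mathcal F=\{f:\ f\text{ is a density supported in }[0,1]^d,\ \|f\|_{B^\sigma_{r,q}}\le L\}.$$

Throughout, $1\le r,q\le\infty$ and $\sigma>d/r$. We assume that $L$ exceeds the norm of some $C^\infty$ density $g_0$ supported in the cube. We write $D^mf$ for the vector of partial derivatives of order $m$.

For $d=1$, put $s=\sigma-m$, $s'=s-(\frac1r-\frac1p)_+$ and

$$\vartheta(m,p)=\min\Big\{\frac{s}{2\sigma+1},\ \frac{s'}{2\sigma+1-2/r}\Big\}.\tag{1.1}$$

Donoho et al. [11] showed that wavelet thresholding estimates $f$ in $L_p$ at the rate $n^{-\vartheta(0,p)}$, up to logarithmic factors. Liu and Wang [16] proved, for $s>1/r$ and $p<\infty$, that no estimator of $f^{(m)}$ has an exponent better than $\vartheta(m,p)$. For their upper bounds they applied Beylkin's operator to a density estimator $f_n$. Their argument gives an estimator $f_{n,m}$ with

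$$E\|f_n-f\|_p\le\delta\quad\Longrightarrow\quad E\|f_{n,m}-f^{(m)}\|_p\lesssim\delta^{s'/(s'+m)}.\tag{1.2}$$

This yields the optimal exponent for $p\le r$ and for $p\ge r(2\sigma+1)$. They left the intermediate range open.

The exponents in that range can be reached by thresholding the coefficients of the derivative directly; see [10, 13] for results of this kind. Such an analysis has to be repeated whenever the data must be privatized or compressed, as in [2, 7] for $m=0$. The attraction of (1.2) is that it does not depend on how $f_n$ was obtained. This paper asks what an arbitrary density estimator is worth for estimating derivatives, and whether the two problems differ at all.

We treat the given estimator as a black box. A *reduction* may call it several times. Before each call, fresh observations are passed one by one through a Markov kernel chosen by the reduction. The reduction sees only the outputs of the box.

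For real $m<\sigma$ and $1\le p\le\infty$, define

$$\kappa(m,p)=\frac{(1/r-1/p)_+}{\sigma-m},\qquad \kappa_\beta=\frac1{r(\sigma+\beta)},\qquad G(x,y)=\min\Big\{1,\frac{1-dy}{1-dx}\Big\}.$$

The pair $(m,p)$ is called *admissible* if $d\kappa(m,p)<1$. For admissible pairs $(l,u)$ and $(m,p)$ we always write

$$\kappa=\kappa(l,u),\qquad\kappa'=\kappa(m,p),\qquad\bar\kappa=\max\{\kappa,\kappa_d\},\qquad\Gamma=G(\bar\kappa,\kappa').\tag{1.3}$$

Let $l,m\ge0$ be integers. Suppose that, for every $f\in\mathcal F$, the box estimates $D^lf$ in $L_u$ within $h^{\sigma-l}$ with probability $2/3$. If $m\ge l$ or $\min\{\kappa,\kappa'\}\le\kappa_d$, we construct a reduction with $O(\ln^4(1/h))$ calls such that

$$\sup_{f\in\mathcal F}E\|D^m\hat f-D^mf\|_p\lesssim h^{(\sigma-m)\Gamma}\ln(1/h)\tag{1.4}$$

(see Theorem 3.5). No reduction with polylogarithmically many calls has a better exponent, even if the box uses a nearly minimal sample size (see Theorem 4.2). For density estimators, that is for $l=0$, the best exponent is thus known in all cases. Corollary 4.3 says exactly when rate optimality passes from a density to its derivatives.

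Note that $\Gamma=1$ whenever $\kappa'\le\kappa_d$, that is, whenever

$$(m+d)\,p\le r(\sigma+d).\tag{1.5}$$

All the problems in this zone therefore reduce to each other. For a Hölder ball ($r=\infty$), the zone contains every $p\le\infty$. There, any density estimator with $L_1$ error $\delta$ yields an estimator of $D^mf$ with *uniform* error $\lesssim\delta^{(\sigma-m)/\sigma}\ln(1/\delta)$. Without transforming the observations, the exponent cannot exceed $(\sigma-m)/(\sigma+d)$.

Since each observation is transformed separately and used once, reductions preserve privacy and communication constraints. Under any constraint that they preserve, we show that the minimax risk in the zone (1.5) is given by the $\ell_1$ risk of estimating a discrete distribution, up to logarithmic factors in the risk and the sample size (see Theorem 5.1).

The main step concerns finite alphabets (see Theorem 2.2). An estimator that is accurate *on average* over the letters, for nearly uniform distributions, can be made accurate at *every* letter, for every distribution. We add an artificial perturbation and permute the letters, so that the box cannot tell which letter is being examined.

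Several ingredients are borrowed. Randomizing the input of an unreliable program goes back to self-correction [6]. Transforming samples into nearly uniform ones is used in distribution testing [12]. Hashing followed by medians comes from sketching [8]. Passing between smooth densities and histograms is the usual route to bounds under specific constraints [14]. The limits of pure post-processing belong to optimal recovery [9]. Plug-in properties of particular estimators are studied in [5, 17], and black-box pilots for functionals in [4]. We are not aware of earlier results on the exponent $\Gamma$ or on the equivalence under general constraints.

The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means that both $A\lesssim B$ and $B\lesssim A$ hold. Constants may depend on $\mathcal F$, $g_0$, the wavelets and the pairs $(l,u)$, $(m,p)$. They never depend on $h$, $n$ or the box. The number $h>0$ is always smaller than a suitable constant.

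## 2 Discrete estimations

A *box* is a randomized procedure that takes $n$ points of a space $\mathcal Y$ and returns an output. Its internal randomness is renewed at each call.

A *reduction with $K$ calls* works on i.i.d. data in a space $\mathcal X$. At each of at most $K$ steps it chooses a Markov kernel from $\mathcal X$ to $\mathcal Y$, using its own random coins and the earlier outputs. Then $n$ new observations are passed independently through this kernel and handed to the box. The final answer is a function of the coins and the outputs. A reduction that calls another reduction is again a reduction.

Write $[N]=\{1,\dots,N\}$, and let $0<\varepsilon\le1/(4\cdot10^4)$. A box on $[2N]$ is a *local $(N,\varepsilon)$-learner* if it returns $\hat Q$ with $\|\hat Q-Q\|_1\le\varepsilon$, with probability at least $2/3$, whenever its input is i.i.d. from a distribution $Q$ satisfying

$$\max_k|2NQ_k-1|\le2\cdot10^4\varepsilon.\tag{2.1}$$

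Nothing is assumed about its behavior on other inputs.

**Lemma 2.1.** *Let $\Phi_1,\dots,\Phi_N$ be measurable functions from $[-2\cdot10^4\varepsilon,2\cdot10^4\varepsilon]^N$ to $[0,1]$ with $N^{-1}\sum_k\Phi_k\le a$. Fix $v\in\mathbb R^N$ with $\|v\|_\infty\le100\varepsilon$. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[-10^4\varepsilon,10^4\varepsilon]$, and let $\pi$ be an independent uniform permutation of $[N]$. Define $z$ by $z_{\pi(i)}=v_i+\xi_i$. Then*

$$E\,\Phi_{\pi(i)}(z)\le a+\tfrac1{50}\qquad\text{for every }i\in[N].$$

*Proof.* Put $w=v+\xi$ and $F(w,i)=E_\pi\Phi_{\pi(i)}(w\circ\pi^{-1})$. Then $N^{-1}\sum_iF(w,i)\le a$.

Let $\omega$ be the transposition of $i$ and $i'$. Since $\pi\circ\omega$ is uniform, $F(w\circ\omega,i)=F(w,i')$. The vectors $w$ and $w\circ\omega$ have independent coordinates, and their laws differ only in the coordinates $i$ and $i'$. In each of these, two uniform laws are shifted against each other by at most $200\varepsilon$. The total variation distance between the two laws is therefore at most $2\cdot200/(2\cdot10^4)=1/50$. Hence

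$$EF(w,i)\le EF(w,i')+\tfrac1{50}.$$

Averaging over $i'$ completes the proof. □

**Theorem 2.2.** *Let $0<\gamma<1/2$. There is a reduction with $K\lesssim\ln(N/\varepsilon)\ln(N/(\varepsilon\gamma))$ calls that has the following property. For every local $(N,\varepsilon)$-learner and every distribution $P$ on $[N]$, its output satisfies, with probability at least $1-\gamma$,*

$$|\hat P_i-P_i|\le400\,\varepsilon\Big(P_i+\frac1N\Big)\qquad\text{for all }i\in[N].\tag{2.2}$$

*Proof.* The reduction keeps a vector $\tilde P\in[0,1]^N$, an active set $S\subseteq[N]$ and a scale $b$. It aims to maintain

$$|\tilde P_i-P_i|\le b/N\qquad(i\in S).\tag{2.3}$$

This holds initially with $\tilde P=0$, $S=[N]$ and $b=N$. As long as $b\ge200\varepsilon$, the following round is performed.

First remove from $S$ every $i$ with $N\tilde P_i>b/(200\varepsilon)$, and never change these $\tilde P_i$ again. Under (2.3), such an index has $|\tilde P_i-P_i|\le200\varepsilon\tilde P_i$. Thus $\tilde P_i\le2P_i$, and (2.2) holds for it.

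Next put $\eta=100\varepsilon/b\le1/2$, and draw $\xi$ and $\pi$ as in Lemma 2.1. Send an observation $x\in[N]$ to the letter $\pi(i)$ with probability

$$\frac1{2N}\Big(1+\xi_i+\eta N\,\mathbf 1_S(i)\big(\mathbf 1\{x=i\}-\tilde P_i\big)\Big),\qquad i\in[N].$$

Spread the remaining probability uniformly over $N+1,\dots,2N$. We have $|\xi_i|\le1/4$, and $\eta N\tilde P_i\le1/2$ on $S$. So the displayed numbers are nonnegative and their sum is at most $7/8$. They define a Markov kernel, whether or not (2.3) holds.

Let $v_i=\eta N(P_i-\tilde P_i)\mathbf 1_S(i)$ and $z_{\pi(i)}=v_i+\xi_i$. Given the coins, the transformed observations are i.i.d. with the law

$$2NQ_k=1+z_k\quad(k\le N),\qquad 2NQ_k=1-\frac1N\sum_{i\le N}z_i\quad(k>N).$$

This law depends on the coins and on $P$ only through $z$. Under (2.3) we have $\|v\|_\infty\le100\varepsilon$, so (2.1) holds.

Call the learner and put $\hat z_k=2N\hat Q_k-1$ for $k\le N$. Let $\Phi_k(z)$ be the probability, given $z$, that $|\hat z_k-z_k|>50\varepsilon$. When the learner succeeds, $\sum_{k\le N}|\hat z_k-z_k|\le2N\varepsilon$, so at most $N/25$ indices have such an error. Hence $N^{-1}\sum_k\Phi_k\le\frac13+\frac1{25}$. By Lemma 2.1, for each $i\in S$ the number

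$$\tilde P_i+\frac{\hat z_{\pi(i)}-\xi_i}{\eta N}$$

is within $50\varepsilon/(\eta N)=b/(2N)$ of $P_i$, with probability at least $1-\frac13-\frac1{25}-\frac1{50}>\frac35$.

Repeat this call $T$ times with new coins and new data. For $i\in S$, replace $\tilde P_i$ by the median of the $T$ numbers, truncated to $[0,1]$. Then replace $b$ by $b/2$. By Hoeffding's inequality, (2.3) is preserved except with conditional probability at most $Ne^{-T/50}$.

There are at most $\log_2(N/\varepsilon)$ rounds, so $T\asymp\ln(N/(\varepsilon\gamma))$ makes the total failure probability at most $\gamma$. At the end $b<200\varepsilon$, and (2.3) gives (2.2) for the indices that are still active. We take $\hat P=\tilde P$. □

## 3 Derivative estimations

Fix compactly supported, orthonormal tensor-product wavelets with $t>\sigma$ continuous derivatives and $t$ vanishing moments [15]. We normalize them as $\psi_\lambda(x)=\psi^e(2^jx-k)$. Let $\Lambda_j$, $j\ge0$, index those of level $j$ whose supports meet $[0,1]^d$, with the scaling functions included in $\Lambda_0$. Then $\#\Lambda_j\asymp2^{jd}$ and $\sum_{\lambda\in\Lambda_j}|\psi_\lambda|\le C_\psi$. Moreover,

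$$f=\sum_\lambda c_\lambda(f)\psi_\lambda,\qquad c_\lambda(f)=2^{jd}\int f\psi_\lambda\quad(\lambda\in\Lambda_j).$$

For an array $e=(e_\lambda)$, put

$$|e|_{j,p}=\Big(2^{-jd}\sum_{\lambda\in\Lambda_j}|e_\lambda|^p\Big)^{1/p},\qquad\|e\|_{m,p}=\sup_j2^{jm}|e|_{j,p},\qquad\|e\|^*_{m,p}=\sum_j2^{jm}|e|_{j,p},$$

with the usual change for $p=\infty$. We use the Besov norm $\|(2^{j\sigma}|c(f)|_{j,r})_j\|_{\ell_q}$. Thus $|c(f)|_{j,r}\le L2^{-j\sigma}$ on $\mathcal F$, and $\mathcal F$ is uniformly bounded. Also,

$$|e|_{j,p}\lesssim|e|_{j,v}\quad(p\le v),\qquad|e|_{j,p}\le2^{jd(1/v-1/p)}|e|_{j,v}\quad(p\ge v).\tag{3.1}$$

Choose a cube $Q_0$ on which $g_0\ge c_0>0$, and one wavelet $\psi$ among the $\psi^e$. For large $j$ there is a set $\Lambda_j^0\subset\Lambda_j$, of even cardinality $\asymp2^{jd}$, indexing dilates of $\psi$ with disjoint supports in $Q_0$.

The first lemma places the usual losses between the two array norms.

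**Lemma 3.1.** *Let $m\ge0$ be an integer and $(m,p)$ admissible. Then $\|D^m\sum_\lambda e_\lambda\psi_\lambda\|_p\lesssim\|e\|^*_{m,p}$. Conversely, any estimate $F$ of $D^mf$ determines an array $\tilde c$ such that $\|\tilde c-c(f)\|_{m,p}\lesssim\|F-D^mf\|_p$ for all $f\in\mathcal F$.*

*Proof.* The first claim follows from the bounded overlap of the supports at each level.

For the second, write $\psi^e=\partial_i^m\Psi^e$ for a suitable coordinate $i$. For a wavelet, the vanishing moments allow $\Psi^e$ to be compactly supported. For the finitely many scaling functions, any continuous antiderivative will do. Integration by parts gives

$$c_\lambda(f)=(-1)^m2^{j(d-m)}\int_{[0,1]^d}\partial_i^mf(x)\,\Psi^e(2^jx-k)\,dx.$$

Define $\tilde c_\lambda$ by replacing $\partial_i^mf$ with the corresponding component of $F$. Hölder's inequality and bounded overlap finish the proof. □

We say that a box has *resolution $h$ for $(l,u)$* if, for every $f\in\mathcal F$, it returns an array $\tilde c$ satisfying

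$$\|\tilde c-c(f)\|_{l,u}\le h^{\sigma-l}$$

with probability at least $2/3$. By Lemma 3.1, this covers estimators of $D^lf$ in $L_u$, after $h$ is changed by a constant factor. It also covers estimators of the distribution in the Wasserstein distance $W_1$, with $(l,u)=(-1,1)$. Indeed, every sum $\sum_{\lambda\in\Lambda_j}\pm\psi_\lambda$ has Lipschitz constant $\lesssim2^j$.

**Lemma 3.2.** *Let $(m,p)$ be admissible and $|e|_{j,r}\lesssim2^{-j\sigma}$.*

(i) *One has $2^{jm}|e|_{j,p}\lesssim2^{-j(\sigma-m)(1-d\kappa')}$.*

(ii) *Let $0\le x<1/d$, $0<\rho<1$ and $2^j\rho\ge1$. If $p>r$, assume also that $x>0$ and that, for some $v\ge p$,*

$$|e|_{j,v}\lesssim2^{-j\sigma}(2^j\rho)^{(1/r-1/v)/x}.$$

*Then $2^{jm}|e|_{j,p}\lesssim\rho^{(\sigma-m)G(x,\kappa')}$.*

*Proof.* Part (i) follows from (3.1), and it implies (ii) when $p\le r$. For $p>r$, Hölder's inequality between the exponents $r$ and $v$ gives

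$$2^{jm}|e|_{j,p}\lesssim2^{-j(\sigma-m)}(2^j\rho)^{(1/r-1/p)/x}=\big[\rho\,(2^j\rho)^{\kappa'/x-1}\big]^{\sigma-m}.$$

This proves (ii) if $\kappa'\le x$. If $\kappa'>x$, use this bound when $2^{-j}\ge\rho^{1/(1-dx)}$, and use (i) otherwise. In both cases the result is $\rho^{(\sigma-m)(1-d\kappa')/(1-dx)}$. □

The next two lemmas pass from densities to finite alphabets and back.

**Lemma 3.3.** *One call to a box of resolution $h$ for $(l,u)$ yields a local $(N,\varepsilon)$-learner with $N\asymp h^{-d}$ and $\varepsilon\asymp h^\sigma$.*

*Proof.* Take a nonzero $C^\infty$ function $\phi$ with $0\le\phi\le1$, supported where $\psi>0$. Put $c_1=\int\phi\psi>0$. For a level $j$ to be chosen, write $\Lambda_j^0=\{\lambda_1,\dots,\lambda_{2N}\}$. Let $\phi_i$ be obtained from $\phi$ by the same dilation and translation that give $\psi_{\lambda_i}$.

Send the letter $i$ to a random point with density

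$$g_0-c_0\sum_{k}\phi_k+2Nc_0\phi_i.$$

This function is nonnegative and has integral one. If the letter has law $Q$, the point has density

$$f_Q=g_0+c_0\sum_iv_i\phi_i,\qquad v_i=2NQ_i-1.$$

By the vanishing moments, the coefficients of $\sum_iv_i\phi_i$ at level $j'$ are $\lesssim\|v\|_\infty\min\{1,2^{(j-j')t}\}$. Its Besov norm is therefore $\lesssim2^{j\sigma}\|v\|_\infty$. Since $\|g_0\|_{B^\sigma_{r,q}}<L$, there is $c_2>0$ such that $f_Q\in\mathcal F$ whenever $\|v\|_\infty\le c_22^{-j\sigma}$. Set $\varepsilon=c_22^{-j\sigma}/(2\cdot10^4)$.

We have $c_{\lambda_i}(f_Q)=c_{\lambda_i}(g_0)+c_0c_1v_i$. Solving this equation with $\tilde c_{\lambda_i}$ in place of $c_{\lambda_i}(f_Q)$ defines $\hat Q$. Under (2.1), with probability at least $2/3$,

$$\|\hat Q-Q\|_1\lesssim|\tilde c-c(f_Q)|_{j,1}\lesssim h^{\sigma-l}2^{-jl}=2^{-j\sigma}(2^jh)^{\sigma-l}.$$

Choose $j$ so that $2^jh$ lies between a sufficiently small constant and half of that constant. Then $\|\hat Q-Q\|_1\le\varepsilon$. □

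**Lemma 3.4.** *Suppose that a local $(N,\varepsilon)$-learner is given, with $N\asymp h^{-d}$ and $\varepsilon\asymp h^\sigma$. Let $J\lesssim\ln(1/h)$. There is a reduction with $O(\ln^4(1/h))$ calls whose output $c'$ satisfies, for every $f\in\mathcal F$ and with probability at least $1-h^\sigma$,*

$$|c'-c(f)|_{j,\infty}\le C_1h^\sigma\max\{1,2^jh\}^d\qquad(0\le j\le J).\tag{3.2}$$

*Proof.* Fix $j$, and put $N_0=\lfloor(N-1)/2\rfloor$. Choose a map $H:\Lambda_j\to[N_0]$. It is injective if $\#\Lambda_j\le N_0$, and has independent uniform values otherwise.

Send an observation $x$ to the letter $(k,\pm)$ with probability

$$C_\psi^{-1}\sum_{H(\lambda)=k}\psi_\lambda^\pm(x),$$

where $\psi_\lambda^\pm$ are the positive and negative parts of $\psi_\lambda$. The remaining probability goes to one further letter. Since $f$ is bounded, the resulting law $P$, on at most $N$ letters, satisfies

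$$C_\psi2^{jd}(P_{k,+}-P_{k,-})=\sum_{H(\lambda)=k}c_\lambda(f),\qquad P_{k,\pm}\lesssim2^{-jd}\,\#H^{-1}(k).$$

Apply Theorem 2.2 with $\gamma=1/10$, and estimate $c_\lambda(f)$ by $C_\psi2^{jd}(\hat P_{H(\lambda),+}-\hat P_{H(\lambda),-})$. When (2.2) holds, the error is at most a constant times

$$\varepsilon\Big(\#H^{-1}(H(\lambda))+\frac{2^{jd}}N\Big)+\sum_{\mu\ne\lambda,\ H(\mu)=H(\lambda)}|c_\mu(f)|.\tag{3.3}$$

If $H$ is injective, (3.3) is $\lesssim h^\sigma$. Otherwise $2^{-j}\lesssim h$, and the expectation of (3.3) over $H$ is

$$\lesssim\frac{2^{jd}}N\big(\varepsilon+|c(f)|_{j,1}\big)\lesssim(2^jh)^d\,h^\sigma.$$

By Markov's inequality, each single coefficient is estimated with the accuracy (3.2) with probability at least $4/5$.

Take coordinatewise medians of $O(\ln(1/h))$ independent repetitions. There are at most $h^{-C}$ coefficients in all, so Hoeffding's inequality and a union bound give (3.2). The levels, the repetitions and Theorem 2.2 together use $O(\ln^4(1/h))$ calls. □

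We can now prove the main upper bound.

**Theorem 3.5.** *Let $(l,u)$ be admissible, with $l$ real. There is a reduction with $O(\ln^4(1/h))$ calls that has the following property. For every box of resolution $h$ for $(l,u)$, and every admissible $(m,p)$ such that $m\ge0$ and*

$$m\ge l\quad\text{or}\quad\min\{\kappa,\kappa'\}\le\kappa_d,\tag{3.4}$$

*its output $\hat c$ satisfies*

$$\sup_{f\in\mathcal F}E\|\hat c-c(f)\|^*_{m,p}\lesssim h^{(\sigma-m)\Gamma}\ln(1/h).$$

*The reduction does not depend on $(m,p)$. For integer $m$, the function $\hat f=\sum_\lambda\hat c_\lambda\psi_\lambda$ satisfies (1.4).*

*Proof.* Let $J$ be the least integer with $2^{-J}\le h^{1/(1-d\bar\kappa)}$. Lemmas 3.3 and 3.4 give an array $c'$ satisfying (3.2).

Next, call the box $O(\ln(1/h))$ times on untransformed data. Select an output $c''$ that is within $2h^{\sigma-l}$ of more than half of the outputs in the norm $\|\cdot\|_{l,u}$, and put $c''=0$ if there is none. With probability at least $1-h^\sigma$, more than half of the calls succeed. In that case $\|c''-c(f)\|_{l,u}\le3h^{\sigma-l}$.

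For $j\le J$, let $(\hat c_\lambda)_{\lambda\in\Lambda_j}$ be the vector of least Euclidean norm such that

$$|\hat c|_{j,r}\le L2^{-j\sigma},\qquad|\hat c-c'|_{j,\infty}\le C_1h^\sigma\max\{1,2^jh\}^d,\qquad|\hat c-c''|_{j,u}\le3h^{\sigma-l}2^{-jl}.\tag{3.5}$$

Set it to zero if there is no such vector, and also for $j>J$.

Write $e=\hat c-c(f)$. One always has $|e|_{j,r}\le2L2^{-j\sigma}$, so $\|e\|^*_{m,p}\lesssim1$ by Lemma 3.2(i). The two failure events therefore contribute $O(h^\sigma)$ to the risk. Outside them, $c(f)$ itself satisfies (3.5), and for $j\le J$,

$$|e|_{j,\infty}\lesssim h^\sigma\max\{1,2^jh\}^d,\qquad|e|_{j,u}\lesssim2^{-j\sigma}(2^jh)^{\sigma-l}.\tag{3.6}$$

By Lemma 3.2(i), the levels $j>J$ contribute at most a constant times

$$2^{-J(\sigma-m)(1-d\kappa')}\le h^{(\sigma-m)\Gamma}.\tag{3.7}$$

Since $J\lesssim\ln(1/h)$, it remains to show that $2^{jm}|e|_{j,p}\lesssim h^{(\sigma-m)\Gamma}$ for each $j\le J$. If $2^jh<1$, this follows from the first bound in (3.6), because $m\ge0$. Let $2^jh\ge1$.

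*Case 1: $\min\{\kappa,\kappa'\}\le\kappa_d$.* Then $\Gamma=G(\kappa_d,\kappa')$. The first bound in (3.6) reads $|e|_{j,\infty}\lesssim2^{-j\sigma}(2^jh)^{\sigma+d}$. Apply Lemma 3.2(ii) with $\rho=h$, $x=\kappa_d$ and $v=\infty$.

In the remaining cases, $\bar\kappa=\kappa$, $m\ge l$ and $u,p>r$.

*Case 2: $p\le u$.* Since $\sigma-l=(1/r-1/u)/\kappa$, the second bound in (3.6) allows us to apply Lemma 3.2(ii) with $\rho=h$, $x=\kappa$ and $v=u$.

*Case 3: $p>u$.* By (3.1) and (3.6),

$$2^{jm}|e|_{j,p}\lesssim h^{\sigma-l}\,2^{j(m-l+d/u-d/p)}\le h^{\sigma-l}\,2^{J(m-l+d/u-d/p)}.$$

Here $h^{\sigma-l}\asymp2^{-J(\sigma-l-d/r+d/u)}$. So the right side is $\lesssim2^{-J(\sigma-m)(1-d\kappa')}$, and (3.7) applies.

The last assertion of the theorem follows from Lemma 3.1. □

**Remark 3.6.** Take $r=\infty$ and $(l,u)=(-1,1)$. Any estimator with $W_1$ error $\delta$ on a Hölder ball then yields one function $\hat f$ such that

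$$E\|D^m\hat f-D^mf\|_\infty\lesssim\delta^{(\sigma-m)/(\sigma+1)}\ln(1/\delta)$$

for every integer $0\le m<\sigma$.

## 4 Optimality

This section shows that $\Gamma$ cannot be increased. Let $(l,u)$ be admissible with $l\ge-d/2$, and put

$$\rho_\beta=h^{1/G(\kappa_\beta,\kappa)}\quad(\beta=d/2,\ d),\qquad n_*(h)=\rho_{d/2}^{-(2\sigma+d)},\qquad\tau=\rho_d^{\,\sigma+d}.$$

We first construct an accurate estimator that is insensitive to small changes in the law of its input. Total variation distance is denoted by $\mathrm{TV}$.

**Lemma 4.1.** *For every $n\ge n_*(h)$ there is a box $\mathcal B$ using $n$ observations with the following properties.*

(i) *For each $f\in\mathcal F$, one has $\|\mathcal B-c(f)\|^*_{l,u}\lesssim h^{\sigma-l}\ln^2(1/h)$ with probability at least $1-h^2$.*

(ii) *For any laws $P,P'$ on $[0,1]^d$, the laws of the output under i.i.d. sampling from $P$ and from $P'$ are within $C\tau^{-1}\ln(1/h)\,\mathrm{TV}(P,P')$ in total variation.*

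*Proof.* Let $J$ be the least integer with $2^{-J(1-d\kappa)}\le h$. For $j\le J$ and $\lambda\in\Lambda_j$, put

$$\tilde c_\lambda=2^{jd}\Big(\frac1n\sum_{i=1}^n\psi_\lambda(X_i)+\tau\zeta_\lambda\Big),$$

where the $\zeta_\lambda$ are independent standard Laplace variables. By Bernstein's inequality and a union bound, with probability at least $1-h^2$ all these coefficients have errors at most

$$a_j=C\ln(1/h)\big(\tau2^{jd}+(2^{jd}/n)^{1/2}+2^{jd}/n\big).$$

The box keeps those with $|\tilde c_\lambda|>2a_j$ and sets all other coefficients to zero.

On the event above, the error at a level $j\le J$ satisfies $|e_\lambda|\le\min\{|c_\lambda(f)|,3a_j\}$. Since the $c_\lambda(f)$ are bounded, the term $2^{jd}/n$ can be absorbed into its square root. Thus

$$|e_\lambda|\lesssim\ln(1/h)\sum_{\beta\in\{d/2,\,d\}}e^\beta_\lambda,\qquad e_\lambda^\beta=\min\big\{|c_\lambda(f)|,\ \rho_\beta^\sigma(2^j\rho_\beta)^\beta\big\}.$$

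If $2^j\rho_\beta<1$, then $2^{jl}|e^\beta|_{j,u}\lesssim\rho_\beta^{\sigma-l}\le h^{\sigma-l}$, because $l+\beta\ge0$. Otherwise, Lemma 3.2(ii) for the pair $(l,u)$, with $\rho=\rho_\beta$, $x=\kappa_\beta$ and $v=\infty$, gives the same bound $h^{\sigma-l}$. The levels $j>J$ contribute $O(h^{\sigma-l})$ by Lemma 3.2(i). This proves (i).

For (ii), couple the two samples so that each pair of observations differs with probability $\mathrm{TV}(P,P')$. The expected $\ell_1$ distance between the two vectors of empirical means is then at most $2C_\psi(J+1)\mathrm{TV}(P,P')$. Shifting the vector $(\tau\zeta_\lambda)$ by $y$ changes its law by at most $\|y\|_1/(2\tau)$ in total variation. This proves (ii). □

**Theorem 4.2.** *Let $(l,u)$ and $(m,p)$ be admissible, with $l\ge-d/2$. Let $1\le K\le1/h$, $n\ge n_*(h)\ln^C(1/h)$ and $\delta=h^{\sigma-l}$, where $C$ is large enough. For each of the following statements there is a box using $n$ observations for which the statement holds, and whose $\|\cdot\|^*_{l,u}$ error is at most $\delta$ with probability at least $1-h^2$ for all $f\in\mathcal F$.*

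(i) *Every reduction with $K$ calls has, for some $f\in\mathcal F$ and with probability at least $3/8$,*

$$\|\hat c-c(f)\|_{m,p}\gtrsim h^{(\sigma-m)\Gamma}\,\big(K\ln(1/h)\big)^{-C}.$$

(ii) *Every reduction with $K$ calls that leaves the observations untransformed has, for some $f\in\mathcal F$ and with probability at least $3/8$,*

$$\|\hat c-c(f)\|_{m,p}\gtrsim\delta^{\frac{\sigma-d/r-m+d/p}{\sigma-d/r-l+d/u}}.$$

*Proof.* Apply Lemma 4.1 with $h_1=h\ln^{-C_2}(1/h)$ in place of $h$. Choose $C_2$ so large that $\mathcal B$ has error at most $\delta/4$.

For large $j$, fix $\lambda\in\Lambda_j^0$ and put $g_j=g_0+c\,2^{-j(\sigma-d/r)}\psi_\lambda$. If $c$ is small, then $g_j\in\mathcal F$. We also have

$$\mathrm{TV}(g_j,g_0)\asymp2^{-j(\sigma+d-d/r)},\qquad\|c(g_j)-c(g_0)\|_{m,p}\asymp2^{-j(\sigma-d/r-m+d/p)}.\tag{4.1}$$

Suppose that the laws of the coins and outputs under $g_0$ and $g_j$ are within $1/4$ in total variation. Then, under one of the two densities, the error is at least half of the second quantity in (4.1), with probability at least $3/8$.

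*Proof of* (i) *when $\Gamma<1$.* Here $\kappa'>\bar\kappa$, and so $p>r$. The box is $\mathcal B$, for which

$$\tau=h_1^{(\sigma+d-d/r)/(1-d\bar\kappa)}.$$

A Markov kernel does not increase total variation. Coupling the calls one after another and using Lemma 4.1(ii), we find that the two laws are within

$$CK\tau^{-1}\ln(1/h)\,2^{-j(\sigma+d-d/r)}.$$

This is at most $1/4$ for some $j$ with $2^{-j}\gtrsim h^{1/(1-d\bar\kappa)}(K\ln(1/h))^{-C}$. Since $\sigma-d/r-m+d/p=(\sigma-m)(1-d\kappa')$, the claim follows from (4.1).

*Proof of* (i) *when $\Gamma=1$.* We first construct a finite net. Let $J$ be as in Lemma 4.1, applied with $h_1$. Choose $k\asymp h_1^{-d}$ so that $k\ge\#\Lambda_j$ whenever $2^jh_1\le1$. At each level $j\le J$, keep the $k$ largest coefficients of $f$. Round them to multiples of a sufficiently high power of $h_1$, and discard all other coefficients.

For $2^jh_1>1$, the discarded part $e$ satisfies

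$$2^{jl}|e|_{j,u}\lesssim2^{-j(\sigma-l)}(2^{jd}/k)^{(1/r-1/u)_+}\lesssim h_1^{\sigma-l}(2^jh_1)^{-(\sigma-l)(1-d\kappa)}.$$

The sum over $j$ is $\lesssim h_1^{\sigma-l}$. We obtain a $\delta/2$-net $\mathcal N$ of $\{c(f):f\in\mathcal F\}$ in the norm $\|\cdot\|^*_{l,u}$, with $\ln\#\mathcal N\lesssim h_1^{-d}\ln^2(1/h)$. Let the box return a point of $\mathcal N$ nearest to the output of $\mathcal B$. Its error is at most $\delta$ whenever $\mathcal B$ succeeds.

Given the coins, a reduction now has at most $(\#\mathcal N)^K$ possible answers. Consider the densities

$$g_0+c\,2^{-j\sigma}\sum_{\lambda\in\Lambda_j^0}\omega_\lambda\psi_\lambda\in\mathcal F,\qquad\omega_\lambda\in\{0,1\}.$$

By the Varshamov–Gilbert bound [18, Lemma 2.9], at least $2^{\#\Lambda_j^0/8}$ of them have mutual distances $\gtrsim2^{-j(\sigma-m)}$ in $\|\cdot\|_{m,p}$. Choose $2^{jd}\asymp Kh_1^{-d}\ln^2(1/h)$ so that their number is at least $2(\#\mathcal N)^K$.

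Each answer is closer than half of the separation to at most one of these densities. So, averaged over the densities and the coins, the probability of such an accurate answer is at most $1/2$. This proves (i).

*Proof of* (ii). Let the box return $c(g_0)$ if $\|\mathcal B-c(g_0)\|^*_{l,u}\le\delta/2$, and the output of $\mathcal B$ otherwise. Its error is at most $3\delta/4$ whenever $\mathcal B$ succeeds.

Choose $j$ with $\|c(g_j)-c(g_0)\|^*_{l,u}\le\delta/4$ and $2^{-j(\sigma-d/r-l+d/u)}\asymp\delta$. Under both $g_0$ and $g_j$, all $K$ outputs equal $c(g_0)$ with probability at least $1-Kh^2\ge3/4$. Now use (4.1). □

For an admissible pair $(m,p)$ with integer $m\ge0$, put

$$\vartheta(m,p)=\frac{\sigma-m}{2\sigma+d}\,G\big(\kappa_{d/2},\kappa(m,p)\big).$$

This is the classical minimax exponent, and it agrees with (1.1) for $d=1$. Call an estimator of $D^mf$ *near optimal in $L_p$* if, for some $C$ and all large $n$, its error is at most $n^{-\vartheta(m,p)}\ln^Cn$ with probability at least $2/3$, for all $f\in\mathcal F$.

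**Corollary 4.3.** *Let $l=0$ and $1\le u\le\infty$, and let $(m,p)$ be admissible with integer $m\ge0$. The following are equivalent.*

(a) *Every density estimator that is near optimal in $L_u$ can be turned, by a reduction with polylogarithmically many calls, into an estimator of $D^mf$ that is near optimal in $L_p$.*

(b) *The number $\bar\kappa$ lies in the closed interval with endpoints $\kappa'$ and $\kappa_{d/2}$.*

*Proof.* Since $\kappa_d\le\kappa_{d/2}$, a near optimal box has resolution $h=n^{-G(\kappa_{d/2},\bar\kappa)/(2\sigma+d)}$, up to logarithmic factors. For this $h$ one has $n_*(h)=n$. By Theorems 3.5 and 4.2(i), together with Lemma 3.1, statement (a) holds if and only if

$$G(\kappa_{d/2},\bar\kappa)\,G(\bar\kappa,\kappa')\ge G(\kappa_{d/2},\kappa').$$

Put $a=\ln\frac{1-d\kappa_{d/2}}{1-d\bar\kappa}$ and $b=\ln\frac{1-d\bar\kappa}{1-d\kappa'}$. The inequality becomes $a_++b_+\le(a+b)_+$, which holds exactly when $ab\ge0$. This is (b). □

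**Remark 4.4.** Consider the setting of [16], where $d=1$ and $u=p$. Let $p>r$ and $m\ge1$.

Theorem 4.2(ii) shows that the exponent in (1.2) is the best that any post-processing can guarantee. If the observations may be transformed, near optimality is preserved exactly when

$$p\le\frac{r(\sigma+1)}{m+1}\qquad\text{or}\qquad p\ge r(2\sigma+1).$$

So part of the gap in [16] can be closed from the same $L_p$ guarantee, and the rest cannot.

The gap disappears if the density estimator is judged in a different norm. For $u=r(2\sigma+1)$ one has $\bar\kappa=\kappa_{1/2}$. Any density estimator that is near optimal in this one norm, such as that of [11], then yields near optimal estimators for all admissible $(m,p)$.

## 5 Constrained estimations

A *constraint* is a sequence of nonempty sets $\mathscr M_n$ of procedures that use $n$ observations, from a finite alphabet or from $[0,1]^d$. We call it *closed* if every reduction with $K$ calls to a member of $\mathscr M_n$ belongs to $\mathscr M_{Kn}$.

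Central $\alpha$-differential privacy is a closed constraint. Indeed, each observation is transformed separately and enters one call, and later calls depend on it only through the private output of that call. Sequentially interactive protocols with public randomness, in which each observation produces one $\alpha$-locally private message or one $b$-bit message, also form closed constraints. There, the holder of the observation applies the kernel before sending the message.

Define

$$R_n(m,p)=\inf_{F\in\mathscr M_n}\sup_{f\in\mathcal F}E\|F-D^mf\|_p,\qquad\Delta_n(N)=\inf_{\hat P\in\mathscr M_n}\ \sup_{P\text{ on }[N]}E\|\hat P-P\|_1,$$

$$h_n=\inf_{N\ge1}\max\big\{N^{-1/d},\ \Delta_n(N)^{1/\sigma}\big\}.$$

The number $h_n$ involves only discrete distributions. It does not depend on $r$, $q$, $L$, $m$ or $p$.

**Theorem 5.1.** *Let $(m,p)$ be admissible with integer $m\ge0$. For every closed constraint and every $n\ge2$, with $K=\lceil C\ln^4n\rceil$,*

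$$R_n(m,p)\gtrsim h_{Kn}^{\,\sigma-m},\qquad R_{Kn}(m,p)\lesssim h_n^{(\sigma-m)G(\kappa_d,\kappa')}\ln n.$$

*The constants do not depend on the constraint. If $(m+d)p\le r(\sigma+d)$, both exponents equal $\sigma-m$.*

*Proof.* The usual two-point bounds give $R_n(m,p)\gtrsim n^{-1/2}$, and $\Delta_n(N)\gtrsim n^{-1/2}$ for $N\ge2$. Hence every $h$ used below has $\ln(1/h)\lesssim\ln n$. Both $h_n$ and $R_n(m,p)$ are bounded, so each inequality is trivial unless the corresponding $h$ is small.

Take a member of $\mathscr M_n$ with risk at most $2R_n(m,p)$. By Markov's inequality and Lemma 3.1, it has resolution $h\asymp R_n(m,p)^{1/(\sigma-m)}$ for $(m,p)$. Lemma 3.3 turns it into a local $(N,\varepsilon)$-learner with $N\asymp h^{-d}$ and $\varepsilon\asymp h^\sigma$.

Apply Theorem 2.2 with $\gamma=\varepsilon$. Summing (2.2) gives an $\ell_1$ error of at most $800\varepsilon$, with probability at least $1-\varepsilon$. Replace $\hat P$ by a nearest probability vector. This at most doubles the error and bounds it by $2$. Thus $\Delta_{Kn}(N)\lesssim h^\sigma$, and $h_{Kn}\lesssim h$. This is the first inequality.

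For the second, put $h=2h_n$. There is $N'\ge h^{-d}$ with $\Delta_n(N')\le h^\sigma$. So some member of $\mathscr M_n$ estimates every distribution on $[N']$ within $6h^\sigma$, with probability at least $2/3$. In particular it provides a local $(N,6h^\sigma)$-learner with $N=\lfloor h^{-d}/2\rfloor$.

Now apply Lemma 3.4. Then repeat the proof of Theorem 3.5 with $\bar\kappa=\kappa_d$ and without the last condition in (3.5). Only Case 1 is needed, and it does not use that condition. □

**Remark 5.2.** Theorem 5.1 converts known discrete rates into upper and lower bounds for derivatives. Let $0<\alpha\le1$ and $b\ge1$. The middle column below gives the discrete rates of [3] (first row) and [1] (other rows), which are stated there as sample complexities. All entries are understood up to constants and are truncated at $1$.

| Constraint | $\Delta_n(N)$ | $h_n$ |
|---|---|---|
| central $\alpha$-privacy | $\sqrt{N/n}+N/(n\alpha)$ | $n^{-\frac1{2\sigma+d}}+(n\alpha)^{-\frac1{\sigma+d}}$ |
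| local $\alpha$-privacy | $N/\sqrt{n\alpha^2}$ | $(n\alpha^2)^{-\frac1{2\sigma+2d}}$ |
| $b$ bits per observation | $N/\sqrt{n\min\{2^b,N\}}$ | $n^{-\frac1{2\sigma+d}}+(n2^b)^{-\frac1{2\sigma+2d}}$ |

In each case $R_n(m,p)$ equals $h_n^{\sigma-m}$ throughout the zone (1.5), up to powers of $\ln n$. For $m=0$ and $d=1$, the last two rows agree with [7] and [2].

Theorem 5.1 also shows that no closed constraint can change the exponent as $p$ varies inside the zone (1.5). For $m=0$ and $d=1$, the boundary of the zone is $p=r(\sigma+1)$, which is the elbow found in [7] under local privacy. That elbow is therefore the earliest one that a closed constraint can produce.

**Remark 5.3.** The reductions need i.i.d. data, shared randomness, several rounds of interaction, and knowledge of $h$ and of the parameters of $\mathcal F$. We make no claim that the logarithmic factors are optimal. We have also not determined the best exponent in general when (3.4) fails, that is, when one passes from a higher derivative to a lower one and both $\kappa$ and $\kappa'$ exceed $\kappa_d$. The bound of Theorem 4.2(i) remains valid there.
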